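# LIPSCHITZ STABILITY OF PRIMAL-DUAL SOLUTIONS OVER GENERAL CONVEX SETS: MATRIX TESTS AND A DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an amply parameterized convex-concave problem over polyhedral sets, two rank conditions decide whether the saddle point is a Lipschitz function of the parameters. This paper determines which convex sets admit a test of that kind. The criterion is first extended to all closed convex sets, with cones in place of subspaces. For products of sets taken, with their reference points, from a fixed finite list, either these cones are all subspaces or stability is coNP-hard to decide. A second dichotomy covers $\mathcal C^2$ Lagrangians with no convexity, for lists of semialgebraic sets. Either stability is decided in polynomially many operations by comparing the inertias of two matrices, or it is coNP-hard. Polyhedra, Lorentz cones, semidefinite cones and all three-dimensional cones, including the exponential and power cones, are tractable at every reference point. The intersection of two parabolic cylinders can be hard. For variational inequalities without saddle structure, every set is hard unless its projection is strictly differentiable at the reference point.

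**Keywords.** Saddle points, strong regularity, sensitivity analysis, conic programming, inertia, complexity dichotomy

## 1. Introduction

A criterion for stability is useful to the extent that it can be checked. For a variational inequality over a polyhedral set, Lipschitzian behavior of the solution is governed by the signs of a family of determinants [4], usually exponentially many. Dontchev and Rockafellar [1] showed that for the saddle points of convex optimization this family collapses to two rank conditions, one primal and one dual. Their theorem assumes polyhedral sets, a convex-concave Lagrangian, and the saddle structure itself. We determine how far the collapse survives as these assumptions are removed in turn.

Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be nonempty closed convex sets, and let $L(w,x,y)$ depend on a parameter $w\in\mathbb R^d$. The object of study is the mapping

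$$S(w)=\big\{(x,y)\ \big|\ -\nabla_xL(w,x,y)\in N_X(x),\ \ \nabla_yL(w,x,y)\in N_Y(y)\big\}.\tag{1.1}$$

When $L$ is convex-concave, $S(w)$ is its set of saddle points on $X\times Y$. We call $z_*=(x_*,y_*)\in S(w_*)$ *stable* if $S$ has a single-valued Lipschitz continuous localization at $w_*$ for $z_*$.

**Assumption.** *Throughout, $L$ is $\mathcal C^2$ and the parameterization is ample: $\nabla^2_{zw}L(w_*,z_*)$ has rank $n+m$.*

With derivatives evaluated at $(w_*,z_*)$, write

$$H=\nabla^2_{zz}L=\begin{pmatrix}C&-A^T\\-A&-B\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad M=JH,\qquad v_*=-J\nabla_zL .$$

**Example 1.1** (conic programming). *For the problem of minimizing $f(w,x)$ over $x\in X$ subject to $h(w,x)\in D$, with $D$ a closed convex cone, take $L=f+\langle y,h\rangle$ and let $Y$ be the polar of $D$. Then $S(w)$ is the set of all Karush-Kuhn-Tucker pairs, locally optimal or not.*

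Explicit tests for stability have been found one class of sets at a time. For arbitrary stationary points of nonlinear programs, and for symmetric problems over polyhedra, they are due to Kojima [6], Jongen et al. [7] and Robinson [5]. At local minimizers, the Lorentz cone was treated by Bonnans and Ramírez [8] and the semidefinite cone by Sun [9]. Nghia [13] handles several nonpolyhedral regularizers. For general convex data, the characterizations in [10], [11], [12] quantify over all elements of a generalized derivative. They leave open when this quantifier can be eliminated. To make that question precise, we fix the constraint types and let the problem grow, as in Schaefer's classification of satisfiability problems [15].

A *block* is a nonempty closed convex set $D\subset\mathbb R^k$ together with a point $\bar\xi\in\mathbb R^k$. With $\Pi_D$ the projection onto $D$, put

$$\pi_D(\xi)=\Pi_D(\bar\xi+\xi)-\Pi_D(\bar\xi),\qquad \mathcal P_D=\partial_B\pi_D .$$

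Here $\partial_B$ denotes the set of limits of Jacobians at points of differentiability tending to $0$. Because $\pi_D$ is a nonexpansive gradient of a convex function, $\mathcal P_D$ is a nonempty compact set of symmetric matrices with $0\preceq P\preceq I$. For a product of blocks, $\mathcal P$ consists of all block diagonal matrices formed from the factors. We regard $X$ and $Y$ as blocks, marked at the two components of $z_*+v_*$. By Proposition 1.2 below, stability depends only on these two blocks and on $H$.

A *library* is a finite set of blocks containing the free block $(\mathbb R,0)$. An *instance* consists of $X$ and $Y$, given as products of library blocks, and a symmetric matrix $H$. Every instance arises from a quadratic $L$ whose linear terms are the parameters. Our main results are the following three classifications.

| Instances | Tractable if, for every block, | Otherwise |
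|---|---|---|
| $C\succeq0$, $B\succeq0$ (Theorem 2.3) | the flat and rigid cones are subspaces | coNP-hard |
| any symmetric $H$, semialgebraic blocks (Theorem 4.1) | the block is of quadratic type | coNP-hard |
| any square matrix $M$ (Theorem 5.1) | $\mathcal P_D$ is a single matrix | coNP-hard |

The criteria in Theorems 2.1 and 3.2 do not involve a library. The first holds for all closed convex sets when $C,B\succeq0$. The second holds for every $H$ and covers the standard cones at all points.

Algorithms and reductions may use finitely many real constants depending only on the library. *Tractable* means decidable with polynomially many arithmetic operations and comparisons. In the hardness reductions, matrix entries are written as integer combinations of the constants. If the blocks are semialgebraic and defined over the real algebraic numbers, Tarski's transfer principle allows all constants below to be algebraic. The tests are then rank and inertia computations in a fixed number field and run in polynomial bit time. In that case the two alternatives exclude each other unless P = NP.

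We need some facts about a Lipschitz mapping $\Psi$ of a Euclidean space into itself with $\Psi(0)=0$. Call $\Psi$ *regular* if it is a bi-Lipschitz homeomorphism between neighborhoods of $0$. Its *secant cone* $\Gamma(\Psi)$ consists of all limits of $t_j\big(\zeta_j'-\zeta_j,\ \Psi(\zeta_j')-\Psi(\zeta_j)\big)$ with $t_j>0$ and $\zeta_j,\zeta_j'\to0$.

- **(L1)** $\Psi$ is regular if and only if $\Gamma(\Psi)$ contains no $(\zeta,0)$ with $\zeta\ne0$ (Kummer [17]).
- **(L2)** $\Gamma(\Psi)$ contains the graph of each matrix in $\partial_B\Psi$. Each of its points lies on the graph of a matrix in $\operatorname{co}\partial_B\Psi$. Hence $\Psi$ is regular if all matrices in $\operatorname{co}\partial_B\Psi$ are nonsingular [18; 2.6.5, 7.1.1].
- **(L3)** If $\Psi$ is regular, the matrices in $\partial_B\Psi$ are nonsingular and their inverses form $\partial_B(\Psi^{-1})$. Their determinants have a common sign, the local degree of $\Psi$.

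**Proposition 1.2** (normal map format). *Let $\pi=(\pi_X,\pi_Y)$. Stability of $z_*$ is equivalent to regularity of either of the mappings*

$$\Phi(\xi)=M\pi(\xi)+\xi-\pi(\xi),\qquad \Psi(u,\xi)=\big((H-J)u+J\xi,\ \ Ju-J\pi(\xi)\big).\tag{1.2}$$

*The mapping $\Psi$ is a gradient, and $\partial_B\Psi$ consists of the symmetric matrices*

$$K(P_X,P_Y)=\begin{pmatrix}H-J&J\\J&\operatorname{diag}(-P_X,P_Y)\end{pmatrix},\qquad P_X\in\mathcal P_X,\ P_Y\in\mathcal P_Y.\tag{1.3}$$

**Proof.** By Robinson's theorem [3] and its converse for ample parameterizations [2; Section 2C], stability holds exactly when the solution of

$$M(z-z_*)-v_*+N_{X\times Y}(z)\ni p\tag{1.4}$$

has a single-valued Lipschitz localization at $p=0$ for $z_*$. The substitutions $\xi=(I-M)(z-z_*)+p$ and $z=z_*+\pi(\xi)$ identify (1.4) with $\Phi(\xi)=p$. The bi-Lipschitz substitution $u'=u-\pi(\xi)$ turns $\Psi$ into $(J\Phi(\xi)+(H-J)u',\,Ju')$, which is regular exactly when $\Phi$ is. The last assertion is read off from (1.2). □

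## 2. Flat and Rigid Directions in Convex Problems

The *flat cone* and the *rigid cone* of a block are

$$\mathcal F_D=\{a\mid Pa=a\text{ for some }P\in\mathcal P_D\},\qquad \mathcal R_D=\{a\mid Pa=0\text{ for some }P\in\mathcal P_D\}.$$

They are closed unions of subspaces, and the cones of a product are the products of the cones.

**Theorem 2.1** (criterion over arbitrary convex sets). *Suppose $C\succeq0$ and $B\succeq0$. Then $z_*$ is stable if and only if*

$$\begin{cases}x\in\mathcal F_X,\quad Cx=0,\quad Ax\in\mathcal R_Y&\Longrightarrow\quad x=0,\\ y\in\mathcal F_Y,\quad By=0,\quad A^Ty\in\mathcal R_X&\Longrightarrow\quad y=0.\end{cases}\tag{2.1}$$

**Proof.** We first show, using only $\langle z,Mz\rangle\ge0$, that $\Phi$ is regular if and only if $W_P=MP+I-P$ is nonsingular for every $P\in\mathcal P_{X\times Y}$. This step is a form of a result of Gfrerer and Outrata [10] on monotone mappings.

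Necessity is (L3). For sufficiency put $z=P\xi$, $v=\xi-z$ and $e=(M+I)^{-1}W_P\xi$. Then $M(z-e)=e-v$, so $\langle z-e,e-v\rangle\ge0$. Hence

$$\langle e,\xi\rangle\ge|e|^2+\langle z,v\rangle\ge|e|^2 .$$

Thus all the matrices $(M+I)^{-1}W_P$ have positive definite symmetric part. So do their convex combinations, and (L2) applies.

Now let $W_P\xi=0$ with $\xi\neq0$. Then $v=-Mz$ and $z=(x,y)\ne0$. The nonnegative numbers $\langle z,v\rangle$ and $\langle z,Mz\rangle$ sum to zero, so both vanish. The first gives $Pz=z$ and $Pv=0$. The second gives $Cx=0$ and $By=0$, whence $v=(A^Ty,-Ax)$. Both hypotheses in (2.1) hold, and one of the conclusions fails.

Conversely, let $x\ne0$ violate the first line of (2.1). Choose $P_X\in\mathcal P_X$ fixing $x$ and $P_Y\in\mathcal P_Y$ annihilating $Ax$. Then $W_P(x,-Ax)=0$. The second line is symmetric. □

If $X$ is polyhedral with critical cone $X_*$, then near $0$ the mapping $\pi_X$ is the projection onto $X_*$. Its Jacobians are the projectors onto the spans of the faces of $X_*$. Therefore $\mathcal F_X=X_*-X_*$ and $\mathcal R_X=(X_*\cap-X_*)^\perp$, and (2.1) becomes condition (3.2) of [1].

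For other sets the cones need not be subspaces, and any such failure allows satisfiability to be encoded. We use *positive one-in-three satisfiability*, which is NP-complete [15]. Given triples from $\{1,\dots,p\}$, it asks for $s\in\{0,1\}^p$ with $s_i+s_j+s_l=1$ on each triple. The next argument is a homogeneous relative of one used in [16] for nonconvex relations.

**Lemma 2.2** (encoding). *Let $Z\subset\mathbb R^k$ be a nonempty closed set with $\mathbb RZ\subset Z$ that is not a subspace. From a one-in-three instance with $p$ variables one can construct in polynomial time a matrix $E$ on $(\mathbb R^k)^{2p}$, and a basis of its kernel, such that the instance is satisfiable if and only if $\ker E\cap Z^{2p}\ne\{0\}$.*

**Proof.** Take two elements of $Z$ whose sum is outside $Z$. They are linearly independent. On the unit circle of their plane, the direction of the sum lies in a maximal open arc missing $Z$. This arc is shorter than a half circle, and its endpoints $a,b$ belong to $Z$. Thus $sa+tb\notin Z$ when $st>0$, and

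$$sa+tb\in Z\ \text{ and }\ sa-tb\in Z\quad\Longleftrightarrow\quad st=0.$$

Let $V$ be the space of $(s,\tau)\in\mathbb R^{p+1}$ with $s_i+s_j+s_l=\tau$ on each triple. Map $V$ injectively to the vectors with the $2p$ components $s_ia\pm(\tau-s_i)b$. An image lies in $Z^{2p}$ exactly when each $s_i$ is $0$ or $\tau$. Such an image is nonzero exactly when $\tau\ne0$, and then $s/\tau$ is a satisfying assignment.

In a basis of $\mathbb R^k$ beginning with $a,b$, the image of $V$ is a rational subspace. Gaussian elimination gives integer equations and an integer basis for it. □

**Theorem 2.3** (dichotomy for convex problems). *Fix a library and consider its instances with $C\succeq0$ and $B\succeq0$. If $\mathcal F_D$ and $\mathcal R_D$ are subspaces for every block, stability is decided by two rank computations. Otherwise it is coNP-hard.*

**Proof.** In the first case, each line of (2.1) says that a homogeneous linear system has only the zero solution.

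If $\mathcal F_D$ is not a subspace, apply Lemma 2.2 to it. Take $X=D^{2p}$, $Y=\mathbb R$, $C=E^TE$, $A=0$ and $B=1$.

If $\mathcal R_D$ is not a subspace, apply the lemma to that cone. Take $Y=D^{2p}$, $X$ free, $C=0$, $B=I$, and let the columns of $A$ be a basis of $\ker E$.

In either case the second line of (2.1) holds, and the first fails exactly when the one-in-three instance is satisfiable. □

**Example 2.4** (two parabolic cylinders). *Let $D=\{x\in\mathbb R^3\mid x_3\ge x_1^2,\ x_3\ge x_2^2\}$ and $\bar\xi=(0,0,-1)$. Then $\mathcal F_D$ is the union of the first two coordinate axes. Consequently, for strictly feasible convex quadratically constrained quadratic programs with integer data and a given minimizer, it is coNP-hard to decide whether the minimizer is single-valued and Lipschitz under linear perturbations of the objective.*

**Detail.** Outside a null set, points near $\bar\xi$ project smoothly onto one of the two cylinders or onto one of the edges $(t,\pm t,t^2)$. The limiting Jacobians are

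$$\operatorname{diag}(\tfrac13,1,0),\qquad\operatorname{diag}(1,\tfrac13,0),\qquad\tfrac14(1,\pm1,0)^T(1,\pm1,0).$$

Deleting a null set does not change $\operatorname{co}\mathcal P_D$ [19; 9.62]. A vector fixed by a convex combination of these matrices is fixed by each one having positive weight. This gives $\mathcal F_D$. In Lemma 2.2 we can take $a,b$ to be coordinate vectors, so the programs have integer data. □

## 3. Inertia Tests Without Convexity

From now on $H$ is any symmetric matrix. Nonsingularity of the matrices (1.3) is then no longer sufficient for stability. Write $\operatorname{ind}K$ for the number of negative eigenvalues of $K$. The next lemma is a standard continuation argument. Guerra and Tione [21] prove a stronger statement that does not assume injectivity.

**Lemma 3.1** (constancy of the index). *If a gradient mapping $\Psi$ is regular, all matrices in $\partial_B\Psi$ have the same index.*

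**Proof.** We use Conley's continuation theorem [20]: along a continuous path of flows having a common isolating neighborhood, the Conley index is constant.

Let $U$ be a closed ball about $0$ on which $\Psi$ is bi-Lipschitz. For $a\in\operatorname{int}U$, the gradient flow $\dot\zeta=\Psi(a)-\Psi(\zeta)$ has $a$ as its only equilibrium in $U$. It therefore has no other complete orbit in $U$. So $U$ isolates $\{a\}$, and the Conley index does not depend on $a$.

Suppose $\Psi$ has Jacobian $K$ at $a$. The gradient fields $(1-t)(\Psi(a)-\Psi(\zeta))-tK(\zeta-a)$, for $0\le t\le1$, vanish only at $a$ in one fixed small ball. The Conley index is thus that of the linear flow, a pointed sphere of dimension $\operatorname{ind}K$. These Jacobians have uniformly bounded inverses, so their limits have the same index. □

Call a block *two-sided* if $\mathcal P_D$ has a least element $P_D^-$ and a greatest element $P_D^+$ in the order $\preceq$. Products of two-sided blocks are two-sided.

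**Theorem 3.2** (inertia criterion). *If the blocks $X$ and $Y$ are two-sided, the following are equivalent:*

(a) *$z_*$ is stable;*

(b) *$K(P_X^+,P_Y^-)$ and $K(P_X^-,P_Y^+)$ are nonsingular and have the same index;*

(c) *every matrix in the Clarke Jacobian $\operatorname{co}\partial_B\Psi$ is nonsingular.*

**Proof.** Lemma 3.1 and (L3) show that (a) implies (b). Every $K\in\operatorname{co}\partial_B\Psi$ satisfies

$$K(P_X^+,P_Y^-)\preceq K\preceq K(P_X^-,P_Y^+).$$

Under (b), the $j$th eigenvalues of the two outer matrices have the same nonzero sign. The $j$th eigenvalue of $K$ lies between them, which gives (c). Finally, (c) implies (a) by (L2). □

Say that $D$ *reduces to* a closed convex set $D'$ at $\bar x\in D$ if $D=g^{-1}(D')$ near $\bar x$ for a $\mathcal C^2$ mapping $g$ with $\nabla g(\bar x)$ surjective. When $D'$ is a pointed cone and $g(\bar x)=0$, this is *cone reducibility* [22].

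**Proposition 3.3** (two-sided sets). *The following sets are two-sided for every choice of $\bar\xi$:*

(a) *polyhedral sets;*

(b) *closed convex cones that are cone reducible at every point and whose polars are as well, in particular the Lorentz and semidefinite cones;*

(c) *all closed convex cones in $\mathbb R^3$.*

**Proof.** Part (a) follows from the description after Theorem 2.1. For a cone, $\Pi_{D^\circ}=I-\Pi_D$. The classes (b) and (c) are closed under polarity, so it suffices to produce least elements. Put $\bar x=\Pi_D(\bar\xi)$.

We first show that least elements transfer along a reduction. Each symmetric $P$ with $0\preceq P\preceq I$ is the proximal mapping of a unique convex function $q$ that is a quadratic form on a subspace and $\infty$ elsewhere. The relation $(q+\frac12|\cdot|^2)^*=\frac12\langle\cdot,P\,\cdot\rangle$ shows that this correspondence reverses order. For $v\in N_D(x)$, the projection is differentiable at $x+v$ exactly when the tangent cone to $\operatorname{gph}N_D$ at $(x,v)$ is a subspace. That subspace is then $\{(P\xi,\xi-P\xi)\}=\operatorname{gph}\partial q$, with $P$ the Jacobian.

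Complete $g$ to a local diffeomorphism $\tilde g$. The $\mathcal C^1$ diffeomorphism $(x,v)\mapsto(\tilde g(x),\nabla\tilde g(x)^{-T}v)$ carries $\operatorname{gph}N_D$ locally onto $\operatorname{gph}N_{D'\times\mathbb R^l}$. It therefore carries tangent subspaces, and their limits, onto each other. Define $\mu$ by $\nabla g(\bar x)^T\mu=\bar\xi-\bar x$. Differentiating the diffeomorphism shows that the functions $q$ associated with $\mathcal P_D$ are exactly

$$q(a)=\tfrac12\big\langle a,\nabla^2\langle\mu,g\rangle(\bar x)a\big\rangle+q'(\nabla g(\bar x)a),\tag{3.1}$$

where $q'$ is associated with $D'$ marked at $g(\bar x)+\mu$. A greatest $q'$ gives a greatest $q$.

If $N_{D'}(g(\bar x))$ has nonempty interior, $\Pi_{D'}$ is constant on an open set whose closure contains the marked point. Then $0$ is the least element. This proves (b). The Lorentz and semidefinite cones qualify because they are self-dual and cone reducible [8], [22]. It also proves (c) when $\bar x=0$, after the lineality space is factored out.

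For (c) with $\bar x\ne0$, the mapping $g(x)=x/\langle x,\bar x\rangle$ reduces $D$ to a planar section $D'$. The only nontrivial case left is that in which $N_{D'}(g(\bar x))$ spans a line $\mathbb R\nu$. A Jacobian of $\Pi_{D'}$ is either $I$ or has its range orthogonal to a unit normal at the projected point. These normals accumulate only on $\mathbb R\nu$. Hence each member of $\mathcal P_{D'}$ is $I$ or a multiple of the projector onto $\nu^\perp$. The set is compact and totally ordered, so it has a least element. □

**Example 3.4** (polyhedral sets). *Let $X$ and $Y$ be polyhedral with critical cones $X_*$ and $Y_*$. Put $X^+=X_*-X_*$ and $X^-=X_*\cap-X_*$, and define $Y^\pm$ likewise. Then $z_*$ is stable if and only if the quadratic form of $H$ is nondegenerate on both $X^+\times Y^-$ and $X^-\times Y^+$, and*

$$\operatorname{ind}\big(H|_{X^+\times Y^-}\big)-\dim Y^-=\operatorname{ind}\big(H|_{X^-\times Y^+}\big)-\dim Y^+ .$$

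**Detail.** Let $P_X$ and $P_Y$ project onto $U$ and $V$. Use subscripts 1 and 2 for components in $U\times V$ and its orthogonal complement. The quadratic form of (1.3) is

$$\langle u,Hu\rangle-\langle u_1-\xi_1,J(u_1-\xi_1)\rangle+\langle u_2,J(2\xi_2-u_2)\rangle .$$

A linear change of $\xi_2$ absorbs all other terms containing $u_2$. So the form is nondegenerate exactly when $H|_{U\times V}$ is, and its index is $\operatorname{ind}(H|_{U\times V})+n+m-\dim V$. □

**Example 3.5** (semidefinite cone). *Let $\bar\xi$ have eigenvalues $\lambda_i$. In an eigenbasis, $P^-$ and $P^+$ multiply the $(i,j)$ entry of a matrix by $(\max\{\lambda_i,0\}+\max\{\lambda_j,0\})/(|\lambda_i|+|\lambda_j|)$, with $0/0$ read as $0$ and as $1$, respectively.*

**Detail.** The projection is differentiable exactly at nonsingular matrices, where this formula gives its Jacobian [23]. Limits can differ only on the block belonging to $\ker\bar\xi$. The points $\bar\xi\mp\varepsilon I$ give $0$ and the identity on that block. □

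## 4. The Dichotomy Without Convexity

Two-sidedness is sufficient for a test with two matrices. We now identify the exact dividing line. The *envelopes* of a regular gradient mapping $\Psi$ are the two functions

$$c\mapsto\max_{K\in\partial_B\Psi}\langle c,K^{-1}c\rangle,\qquad c\mapsto\min_{K\in\partial_B\Psi}\langle c,K^{-1}c\rangle .$$

A block $D\subset\mathbb R^k$ is of *quadratic type* if both envelopes of $\pi_D+Q$ are quadratic forms for every symmetric $k\times k$ matrix $Q$ that makes $\pi_D+Q$ regular. This is a condition on one block in a fixed dimension. For a semialgebraic block with algebraic data it is decidable by quantifier elimination.

The test will be formulated for *systems*, by which we mean mappings

$$\Psi(\zeta)=Q\zeta+\big(0,\pi_1(\xi_1),\dots,\pi_r(\xi_r)\big),\qquad\zeta=(u,\xi_1,\dots,\xi_r),$$

with $Q$ symmetric and each $\pi_i$ equal to $\pm\pi_D$ for some block $D$. The second mapping in (1.2) is a system, and the signs do not affect quadratic type. Put $\mathcal P_i=\partial_B\pi_i$ and $K[P_1,\dots,P_r]=Q+\operatorname{diag}(0,P_1,\dots,P_r)$.

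For symmetric matrices $P^-$ and $P^+$, not necessarily ordered, define the cone

$$\Lambda(P^-,P^+)=\big\{(a+b,\ P^-a+P^+b)\ \big|\ \langle a,(P^+-P^-)b\rangle\ge0\big\}.$$

A symmetric matrix $\hat P$ is *matched* by a set of matrices if for each vector $a$ some member $P$ has $Pa=\hat Pa$. A *bracket* for $\pi_i$ is a pair $(P_i^-,P_i^+)$, both matched by $\mathcal P_i$, such that $\Gamma(\pi_i)\subset\Lambda(P_i^-,P_i^+)$. A choice of brackets for all the blocks *passes* if the matrices $K^\pm=K[P_1^\pm,\dots,P_r^\pm]$ are nonsingular and

$$\operatorname{ind}K^+-\operatorname{ind}K^-=\operatorname{ind}(K^+-K^-).\tag{4.1}$$

The right side does not depend on $Q$.

**Theorem 4.1** (dichotomy for minimax problems). *Fix a library.*

(a) *If all its blocks are of quadratic type, an instance is stable if and only if some choice of brackets passes. If the sets are also semialgebraic, the brackets can be found efficiently and stability is tractable.*

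(b) *If some block is not of quadratic type, stability is coNP-hard, even for instances in which $X$ is a whole space and $B=I$.*

The proof uses three lemmas.

**Lemma 4.2** (meaning of the test). *For symmetric $K^-$ and $K^+$, the following are equivalent:*

(i) *both are nonsingular and (4.1) holds;*

(ii) *both are nonsingular and $\Delta=(K^-)^{-1}-(K^+)^{-1}\succeq0$;*

(iii) *$\Lambda(K^-,K^+)$ contains no $(\zeta,0)$ with $\zeta\ne0$.*

*If a choice of brackets passes for a system, the system is regular, and its upper and lower envelopes are the forms of $(K^-)^{-1}$ and $(K^+)^{-1}$. In particular, at most one choice passes.*

**Proof.** The two Schur complements of $\begin{pmatrix}K^+&I\\I&(K^-)^{-1}\end{pmatrix}$ give

$$\operatorname{ind}K^++\operatorname{ind}\Delta=\operatorname{ind}K^-+\operatorname{ind}(K^+-K^-).$$

Thus (i) and (ii) are equivalent. For nonsingular $K^\pm$, substitute $c_1=K^-a$ and $c_2=K^+b$. Then $\Lambda(K^-,K^+)$ consists of the pairs $(\zeta,c)$ with

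$$c=c_1+c_2,\qquad\langle c_1,\Delta c_2\rangle\ge0,\qquad\zeta=(K^+)^{-1}c+\Delta c_1=(K^-)^{-1}c-\Delta c_2.\tag{4.2}$$

Assume (ii). Then $\langle c,\Delta c_i\rangle\ge\langle c_i,\Delta c_i\rangle\ge0$ for $i=1,2$. So $c=0$ forces $\Delta c_1=0$ and $\zeta=0$, which is (iii). Moreover,

$$\langle c,(K^+)^{-1}c\rangle\le\langle c,\zeta\rangle\le\langle c,(K^-)^{-1}c\rangle\qquad\text{on }\Lambda(K^-,K^+).\tag{4.3}$$

Assume (iii). Taking $a=0$ or $b=0$ shows that $K^\pm$ are nonsingular. If $\langle c_1,\Delta c_1\rangle<0$, then $c_2=-c_1$ gives a forbidden pair $(\Delta c_1,0)$. Hence (ii) holds.

For a system with brackets, $\Gamma(\Psi)\subset\Lambda(K^-,K^+)$. Regularity follows from (iii) and (L1). By (L2) and (4.3), the two forms bound the envelopes. The bounds are attained for each $c$, since $K^\pm$ are matched by $\partial_B\Psi$. □

Lemmas 3.1 and 4.2 show that two-sided blocks are of quadratic type. Indeed, when $\pi_D+Q$ is regular, the matrices $P_D^-+Q\preceq P+Q\preceq P_D^++Q$ have equal index, so their inverses are ordered in reverse.

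**Lemma 4.3** (brackets from envelopes). *If a regular system has quadratic envelopes, some choice of brackets passes.*

**Proof.** Let $G^+$ and $G^-$ be the symmetric matrices of the upper and lower envelopes, so that $G^-\preceq K^{-1}\preceq G^+$ for $K\in\partial_B\Psi$. A semidefinite form vanishes only on its kernel. Hence $G^\pm$ are matched by the matrices $K^{-1}$.

It follows that $G^\pm$ are nonsingular and that $K^\mp:=(G^\pm)^{-1}$ are matched by $\partial_B\Psi$. Thus $(K^\pm-Q)\zeta$ has zero $u$-component, and its $i$th component vanishes whenever $\xi_i=0$. Therefore $K^\pm=K[P_1^\pm,\dots,P_r^\pm]$ with $P_i^\pm$ symmetric and matched by $\mathcal P_i$. Since $\Delta=G^+-G^-\succeq0$, only the inclusion of the secant cones remains.

Let $(\zeta,c)\in\Gamma(\Psi)$. By (L2) and (L3), $\zeta=Gc$ for some $G$ with $G^-\preceq G\preceq G^+$. Write $G=G^-+\Delta^{1/2}U\Delta^{1/2}$, where $0\preceq U\preceq I$ and $\operatorname{rge}U\subset\operatorname{rge}\Delta$. Put $e=\Delta^{1/2}c$, choose $c_1$ with $\Delta^{1/2}c_1=Ue$, and let $c_2=c-c_1$. Then

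$$\zeta=G^-c+\Delta c_1,\qquad\langle c_1,\Delta c_2\rangle=\langle Ue,(I-U)e\rangle\ge0 .$$

So $(\zeta,c)\in\Lambda(K^-,K^+)$ by (4.2).

Apply this to a secant obtained by varying only $\xi_i$, and let $a,b$ be the corresponding vectors in the definition of $\Lambda$. For $j\ne i$ we have $a_j+b_j=0$ and $P_j^-a_j+P_j^+b_j=0$, so $(P_j^+-P_j^-)b_j=0$. The inequality defining $\Lambda$ reduces to $\langle a_i,(P_i^+-P_i^-)b_i\rangle\ge0$. Hence $\Gamma(\pi_i)\subset\Lambda(P_i^-,P_i^+)$. □

To *freeze* a block at $\hat P$ is to replace $\pi_i$ by the linear mapping $\hat P$. The result is a system with one block fewer, in which $\xi_i$ has become part of $u$.

**Lemma 4.4** (freezing). *A regular system remains regular when its $i$th block is frozen at a matrix $\hat P$ matched by $\mathcal P_i$.*

**Proof.** Let $|\Psi(\zeta')-\Psi(\zeta)|\ge\kappa|\zeta'-\zeta|$ near $0$, with $\kappa>0$. Suppose the frozen system $\hat\Psi$ is not regular. By (L1) there are $\zeta_j,\zeta_j'\to0$ with $t_j=|\zeta_j'-\zeta_j|>0$ such that

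$$(\zeta_j'-\zeta_j)/t_j\to\zeta,\qquad\big(\hat\Psi(\zeta_j')-\hat\Psi(\zeta_j)\big)/t_j\to0 .$$

Let $a$ be the $i$th component of the unit vector $\zeta$, and let $\theta$ be a point near $0$ where $\pi_i$ is differentiable. Replace the $i$th components of $\zeta_j$ and $\zeta_j'$ by $\theta$ and $\theta+t_ja$. The inequality for $\Psi$ gives, in the limit, $|(\nabla\pi_i(\theta)-\hat P)a|\ge\kappa$. Letting $\theta\to0$, we get $Pa\ne\hat Pa$ for every $P\in\mathcal P_i$, a contradiction. □

**Proof of Theorem 4.1(a).** Sufficiency is in Lemma 4.2. By Lemma 4.3, necessity will follow if every regular system built from blocks of quadratic type has quadratic envelopes. We prove this by induction on $r$.

*One block.* If $Q_{uu}$ is nonsingular, eliminating $u$ gives a regular mapping $\pi_1+\tilde Q$, with $\tilde Q$ the Schur complement. Moreover,

$$\langle c,K[P]^{-1}c\rangle=\langle c_u,Q_{uu}^{-1}c_u\rangle+\langle\tilde c,(P+\tilde Q)^{-1}\tilde c\rangle,$$

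where $\tilde c$ is linear in $c$ and independent of $P$. The envelopes are therefore quadratic. The general case follows by perturbing $Q_{uu}$. Regularity persists, the envelopes vary continuously, and a pointwise limit of quadratic forms is a quadratic form.

*Induction step.* Freeze blocks $2,\dots,r$ at some $P^0\in\mathcal P_2\times\dots\times\mathcal P_r$. The resulting system is regular by Lemma 4.4. By the one-block case and Lemma 4.3, it has a passing bracket $(P_1^-,P_1^+)$.

Now return to $\Psi$ and freeze only the first block, at $P_1^-$ or at $P_1^+$. This gives two regular systems $\Psi^-$ and $\Psi^+$. By (L3) and Lemma 3.1, each of the matrices $K[P_1^\pm,P']$ is nonsingular, with index independent of $P'\in\mathcal P_2\times\dots\times\mathcal P_r$. So the same bracket passes whichever $P'$ the other blocks are frozen at. Lemma 4.2 then gives

$$\max_{P_1\in\mathcal P_1}\langle c,K[P_1,P']^{-1}c\rangle=\langle c,K[P_1^-,P']^{-1}c\rangle\qquad\text{for all }c\text{ and }P'.$$

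Maximizing over $P'$ shows that $\Psi$ and $\Psi^-$ have the same upper envelope. Likewise $\Psi$ and $\Psi^+$ have the same lower envelope. Both are quadratic by induction.

*Finitely many brackets.* Let $\pi_i$ be semialgebraic. The set $\Omega$ of symmetric $Q$ for which $\pi_i+Q$ is regular is semialgebraic, so it has finitely many connected components. At each $Q\in\Omega$ exactly one bracket passes, and by (4.1) it passes at all nearby $Q$. Only finitely many brackets arise in this way. They form a list fixed by the library.

Any bracket that passes for a one-block system is on this list. To see this, perturb the system to make $Q_{uu}$ nonsingular and eliminate $u$. Elimination preserves property (iii) of Lemma 4.2.

*The algorithm.* Fix one matrix $P_j^0\in\mathcal P_j$ for each signed block of the library. For each $i$, freeze all other blocks at these matrices and test the listed brackets for $\pi_i$. At most one passes. If none does, declare the instance unstable. Otherwise test the resulting choice on the full system, and declare the instance stable exactly when it passes. This takes $O(r)$ inertia computations.

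A declaration of stability is correct by Lemma 4.2. Conversely, suppose the instance is stable, so that some choice $(P_j^-,P_j^+)$ passes. Since $\operatorname{gph}P_j^0\subset\Lambda(P_j^-,P_j^+)$, the cone $\Lambda$ of the $i$th one-block system, formed with $(P_i^-,P_i^+)$, is contained in that of the full system. By (iii) this bracket passes there too. The algorithm therefore finds the correct choice. □

**Proof of Theorem 4.1(b).** Let $\pi_D+Q_1$ be regular, with local inverse $g$, and suppose its upper envelope $h$ is not quadratic. Among the symmetric matrices that dominate every member of $\partial_Bg$, choose $Q_0$ with least trace. Put

$$Z=\{c\mid\langle c,Q_0c\rangle=h(c)\}.$$

The contact argument familiar from John's ellipsoid shows that $Z$ spans $\mathbb R^k$. If a unit vector $e$ were orthogonal to $Z$, consider $Q_0-\delta(ee^T-\frac1{2k}I)$. On unit vectors near $Z$ its form exceeds that of $Q_0$. On the remaining unit vectors, $\langle c,Q_0c\rangle-h(c)$ is bounded away from zero. For small $\delta>0$ we would obtain a dominating matrix of smaller trace.

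On the other hand $Z\ne\mathbb R^k$, because $h$ is not quadratic. Hence $Z$ is not a subspace.

Take $E$ from Lemma 2.2 and put $Q'=\operatorname{diag}(Q_0,\dots,Q_0)+E^TE$. Form the instance with free variables $x=(\xi_j,c_j)_{j\le2p}$, with $Y=D^{2p}$, and with $H$ the Hessian of

$$\tfrac12\langle c,Q'c\rangle+\sum_j\Big[\tfrac12\langle\xi_j,Q_1\xi_j\rangle-\langle c_j,\xi_j\rangle+\langle\xi_j,y_j\rangle-\tfrac12|y_j|^2\Big].$$

In coordinates centered at the reference point, (1.4) reads

$$y_j=\pi_D(\xi_j+\alpha_j),\qquad Q_1\xi_j+y_j-c_j=\beta_j,\qquad Q'c-\xi=\gamma,$$

with perturbations $\alpha,\beta,\gamma$. Put $\tilde c_j=c_j+\beta_j+Q_1\alpha_j$. The first two equations give $\xi_j+\alpha_j=g(\tilde c_j)$. The third then says that

$$\Theta(\tilde c):=Q'\tilde c-\big(g(\tilde c_1),\dots,g(\tilde c_{2p})\big)$$

equals $\gamma$ plus a linear function of $(\alpha,\beta)$. So the instance is stable exactly when $\Theta$ is regular.

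The members of $\partial_B\Theta$ are the matrices $\operatorname{diag}(Q_0-G_j)+E^TE$ with $G_j\in\partial_Bg$. They are positive semidefinite, so by (L2) and (L3) regularity means that all are nonsingular. One of them is singular exactly when $\ker E\cap Z^{2p}\ne\{0\}$, that is, when the one-in-three instance is satisfiable.

If it is the lower envelope that is not quadratic, take for $Q_0$ a common lower bound of greatest trace and replace $E^TE$ by $-E^TE$. □

## 5. Problems Without Saddle Structure

Finally, we allow $M$ in (1.4) to be any square matrix. Stability of (1.4) is still equivalent to regularity of $\Phi$. Over an orthant marked at the origin, it means that $M$ is a P-matrix, that is, all its principal minors are positive. This is coNP-hard to decide (Coxson [14]). The same difficulty is present in every block whose projection is not strictly differentiable.

**Theorem 5.1** (dichotomy for variational inequalities). *Fix a library and let $M$ be arbitrary. If every $\mathcal P_D$ is a single matrix, stability of (1.4) is decided by one determinant. Otherwise it is coNP-hard.*

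**Proof.** The first assertion follows from (L2) and (L3).

For the second, choose $e$ such that the minimum $\alpha$ and maximum $\beta$ of $\langle e,Pe\rangle$ over $\mathcal P_D$ differ. Given an integer $p\times p$ matrix $A_0$, consider

$$\Theta(t,\xi)=\big(t+(A_0-I)\varphi,\ (\xi_i-t_ie)_{i\le p}\big),\qquad\varphi_i=\frac{\langle e,\pi_D(\xi_i)\rangle-\alpha t_i}{\beta-\alpha}.$$

As in the preceding proof, introducing $y_i=\pi_D(\xi_i)$ produces an instance of (1.4) that is stable exactly when $\Theta$ is regular.

The matrices in $\operatorname{co}\partial_B\Theta$ have determinants $\det(I+(A_0-I)\operatorname{diag}\theta)$ with $\theta\in[0,1]^p$. Every $\theta\in\{0,1\}^p$ occurs in $\partial_B\Theta$. The determinant is affine in each $\theta_i$, and its values at the vertices are $1$ and the principal minors of $A_0$. By (L2) and (L3), $\Theta$ is regular if and only if $A_0$ is a P-matrix. □

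The variational inequality of a convex-concave problem is monotone. That property alone does not account for the criterion in [1].

**Example 5.2** (monotone complementarity). *Over the nonnegative orthant marked at the origin, stability of (1.4) is coNP-hard even for integer matrices $M$ with $M+M^T\succeq0$.*

**Detail.** With $V$ as in Lemma 2.2, let $E$ be an integer matrix with kernel $\{(s,\tau\mathbf 1-s)\mid(s,\tau)\in V\}$. Put

$$M=E^TE+\begin{pmatrix}0&-I\\I&0\end{pmatrix}.$$

Here $\mathcal P$ consists of the diagonal matrices with entries $0$ and $1$. The argument for Theorem 2.1 shows that stability fails exactly when some nonzero $z=(s,t)\in\ker E$ has support disjoint from that of $Mz=(-t,s)$. This means $s_it_i=0$ for all $i$, which is possible exactly when the one-in-three instance is satisfiable. □
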